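# Minimax Regret Has a $T^{2/3}$ Phase in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal bandits with $n$ variables taking $\ell$ values, interventions on at most $m$ variables, and a reward with $k$ parents. For $k\ge m$, the best known regret bounds are $\Omega(\sqrt{VT})$ and $\tilde O(\sqrt{KT})$, where $V=(\ell-1)^m\binom nm$ and $K=\ell^m\binom nm$. For binary variables, they differ exponentially in $m$. We show that for $k>m$ no single square-root rate closes this gap. For large $n$ and horizons up to $\ell^{n/(8m)}$, the minimax regret is
$$\Theta\big(\min\{T,\ (VT^2)^{1/3},\ \sqrt{KT}\}\big),$$
with universal constants. The lower bound holds even when the agent knows the graph, the reward's parents and the reward function. At much longer horizons, the rate returns to $\sqrt{VT}$, up to a factor $\sqrt{m\ln K}$. For $k=m$, it is $\tilde\Theta(\sqrt{VT})$ at every horizon $T\ge V$. One additional parent can therefore multiply the minimax regret by $2^{m/2-o(m)}$.

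## 1 INTRODUCTION

In a causal bandit [LLR16], an agent repeatedly intervenes on a system and observes a reward along with the remaining variables. Different interventions share most of the system's mechanisms, so the outcome of one may carry information about many others.

Shahverdikondori, Etesami and Kiyavash [SEK25] asked how much this helps when the graph is unknown and the mechanisms are unrestricted. For $k\ge m$, they proved that the minimax regret lies between
$$\Omega\big(\sqrt{VT}\big)\quad\text{and}\quad\tilde O\big(\sqrt{KT}\big),\qquad V=(\ell-1)^m\binom nm,\quad K=\ell^m\binom nm.\tag{1}$$
The lower bound applies for $T\ge V$. The upper bound treats all $K$ interventions of size $m$ as unrelated arms. The bounds match when $\ell=\Omega(m)$, but for binary variables $K/V=2^m$.

Both quantities have a causal meaning. While $K$ counts interventions, $V$ counts those that, for a fixed realization of the noise, change every variable they touch. The agent never sees the value that an intervention overwrites. We ask whether it must therefore pay for all $K$ interventions, and find that the answer depends on the horizon and on whether $k$ exceeds $m$.

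Our contributions are the following.

- For $k>m$, we construct instances that hide which assignments changed anything. They raise the lower bound in (1) by a factor of up to $\sqrt{K/V}$ (Theorem 3.1).
- We give a matching algorithm that evaluates most interventions without playing them. This determines the rate up to constants for large $n$, and up to $e^{o(m)}$ whenever $m$ and $\log T$ are $o(n)$ (Theorem 3.2 and Corollary 3.3).
- We show that the lower bound needs a restriction on the horizon: as $T\to\infty$, regret $O(\sqrt{mVT\ln K})$ is attainable for $n\ge 3m$ (Theorem 4.1).
- We show that it also needs $k>m$. At $k=m$, we attain the lower bound in (1) up to a logarithmic factor, again for $n\ge 3m$ (Theorem 5.2).

### 1.1 Related Work

**Causal Bandits.** The closest results are Theorems 4.1, 4.2 and 4.4 of [SEK25]. When the post-intervention distributions $P_a$ are known, regret can be bounded through their overlap, for example through $\sum_x\max_aP_a(x)$ [MS09, ECMR24, DLOS26]. Without any knowledge of these distributions, no worst-case improvement over ordinary bandits is possible in general [LAR24]. In our setting they are unknown, but they must come from a single causal model.

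**Agnostic Reinforcement Learning.** Hiding latent states behind a random table that is too large to learn is an established lower-bound technique [SDM+21, JLR+23, KLS25]. We borrow it. Here it must work in a fully observed model in which every non-reward variable can be manipulated. Our construction also tunes the number of hidden assignments, which produces the middle phase.

**Other Tools.** Inclusion–exclusion constraints on interventional distributions appear in [KT06]. We turn such relations into a recursive estimator. Lemma 5.1 combines the trace–rank inequality, used for Thompson sampling in [RVR16], with a polynomial dimension count familiar from teaching complexity [SSYZ14]. The weight update that uses this lemma follows the idea of specialists [FSSW97].

## 2 PRELIMINARIES AND PROBLEM SETUP

We use the model of [SEK25]. The variables $X_1,\dots,X_n$ take values in $\{0,\dots,\ell-1\}$, with $\ell\ge2$. They and the reward obey acyclic equations
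$$X_i=g_i(X_{\mathrm{Pa}(i)},U_i),\qquad Y=g_Y(X_{\mathrm{Pa}_Y},U_Y).$$
The noise variables are independent and are redrawn in each round.

**Action:** An action $a$ is a set of at most $m$ assignments $(i,v)$ with distinct indices, where $m\ge1$. Its set of indices is $p_a$. We write $x\supseteq a$ if the vector $x$ agrees with $a$. Let $\mathcal A$ be the set of actions and $\mathcal A_j$ the actions of size $j$. Define
$$K_j=\ell^j\binom nj,\qquad V_j=(\ell-1)^j\binom nj,\qquad \bar V_j=\sum_{i\le j}V_i.$$
Thus $K=K_m$ and $V=V_m$. If $n\ge3m$, then $\bar V_m\le2V$ and $|\mathcal A|\le2K$.

**Reward:** Playing $a$ replaces the corresponding equations by constants and reveals the solution $(X(a),Y(a))$. Conditionally on $X=x$, the reward is 1-sub-Gaussian with mean $f(x)\in[0,1]$. Let $\mu_a=\mathbb E Y(a)$ and $\mu^*=\max_a\mu_a$. This maximum is attained in $\mathcal A_m$ [SEK25, Lemma 2.1].

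**Environments and Regret:** Let $\mathcal E(n,\ell,k)$ be the class of models with at most $k$ reward parents, where $k\ge1$. The regret of a policy is $T\mu^*-\mathbb E\sum_{t\le T}\mu_{a_t}$. Its minimax value over this class, for policies knowing only $n,\ell,m,k,T$, is denoted by $R_T^*(k)$. All constants in $O$, $\Omega$ and $\Theta$ are universal.

**Redundant Assignments:** The *natural value* of $X_i$ under $a$ is $g_i(X_{\mathrm{Pa}(i)}(a),U_i)$. An assignment $(i,v)\in a$ is *redundant* if $v$ equals this value. Let $\mathrm{Red}(a)\subseteq a$ be the set of redundant assignments. This set is random and is not observed.

**Lemma 2.1.** *Fix the noise.*

1. *For $q\subseteq a$, we have $X(a\setminus q)\supseteq a$ if and only if $q\subseteq\mathrm{Red}(a)$. In that case, $a$ and $a\setminus q$ produce the same $(X,Y)$.*
2. *For index sets $p'\subseteq p$ with $|p|\le m$, exactly $(\ell-1)^{|p|-|p'|}$ actions with $p_a=p$ have their redundant assignments precisely at $p'$.*

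All proofs are in Appendix A.

## 3 MORE PARENTS THAN INTERVENTIONS

The rate in this section is
$$\Psi_n(T)=\min\{T,\ (VT^2)^{1/3},\ \sqrt{KT}\},$$
where the subscript records the number of variables used in $V$ and $K$. The minimum changes at $T=V$ and at $T=K^3/V^2$.

### 3.1 Lower Bound

**Theorem 3.1 ($k>m$ Lower Bound).** *Let $k>m$, and suppose that*
$$n'=n-2m-1-\lceil2\log_\ell(8T)\rceil>m.$$
*Every policy has regret at least $\Psi_{n'}(T)/128$ on some instance in $\mathcal E(n,\ell,k)$ with binary rewards. This holds even if the policy knows the graph, $\mathrm{Pa}_Y$ and $g_Y$.*

**Proof Sketch:** A few variables form a random key, which selects a row of an unknown table. This row supplies the natural values for the last $j$ assignments of each candidate action. The reward is raised only if one secret candidate is played and none of its assignments is redundant.

Keys are unlikely to repeat, so the agent cannot tell when this event occurs. For binary variables, it faces about $2^jV$ unrelated arms with a gap of up to $2^{-j}$. Optimizing over $j$ gives the three phases. The reward is the parity of $m+1$ parents, so the agent cannot set it directly.

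### 3.2 Algorithm and Upper Bound

An action that usually has redundant assignments can be evaluated from smaller actions. Fix an integer $r\in[1,m]$. For actions $b\subseteq a$ and $e\in\{0,1\}$, define
$$\phi_e(b,a)=\mathbb E\big[Y(b)^e\,\mathbf 1\{X(b)\supseteq a\}\big],\qquad w(b)=\mathbb P(|\mathrm{Red}(b)|<r),$$
with $Y^0=1$. Put $\alpha_t=(-1)^{t-r}\binom{t-1}{r-1}$. Lemma A.3 shows that
$$0\le\phi_e(b,a)-\sum_{q\subseteq b,\ |q|\ge r}\alpha_{|q|}\,\phi_e(b\setminus q,a)\le w(b),\tag{2}$$
with equality on the right when $e=0$ and $a=b$. Smaller experiments thus give both an approximation and a bound on its error.

The algorithm maintains estimates $\hat\phi_e$. Let $\tilde\phi_e(b,a)$ be the sum in (2), computed from these estimates. Set
$$H_r=\sum_{i<r}\binom mi,\quad \varepsilon=\Big(\frac{H_rV}{T}\Big)^{1/3},\quad \varepsilon_j=\varepsilon\Big(\frac r{18m}\Big)^{m-j},\quad L=\ln(16K^2T).$$
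Call $b$ *heavy* if $1-\tilde\phi_0(b,b)\ge\varepsilon_{|b|}/2$, and *light* otherwise.

**Algorithm 1** (stopped after $T$ rounds)

1. For $j=0,\dots,m-r$ and each $b\in\mathcal A_j$:
   - If $b$ is heavy, play it $\lceil3L/\varepsilon_j^2\rceil$ times and set every $\hat\phi_e(b,a)$ to its empirical mean.
   - If $b$ is light, set every $\hat\phi_e(b,a)$ to $\tilde\phi_e(b,a)$.
2. Keep the heavy actions of $\mathcal A_m$. Among its light actions, if any, keep one that maximizes $\tilde\phi_1(a,a)$.
3. Run the bandit algorithm MOSS [AB09] on the kept actions.

**Theorem 3.2 (Upper Bound).** *Suppose that $\sigma:=\dfrac{18^3m^4}{r^3(n-m)}\le\dfrac12$. For every $k$, the regret of Algorithm 1 is*
$$O\big((H_rVT^2)^{1/3}+\sigma^r\,T\ln(KT)\big).$$

Together, the two theorems give our main result.

**Corollary 3.3 (Minimax Regret).** *Let $k>m$.*

1. *There is a universal $C$ such that, if $n\ge C2^mm^5\ln(\ell n)$ and $T\le\ell^{n/(8m)}$, then*
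$$R_T^*(k)=\Theta(\Psi_n(T)).$$
2. *If $\ell$ is fixed, $m\to\infty$, $m=o(n)$ and $\log T=o(n)$, then*
$$R_T^*(k)=e^{o(m)}\,\Psi_n(T).$$

**Remark 3.4 (Interpretation).** Both ranges contain all three phases. For binary variables, the middle phase runs from $T=V$ to $T=8^mV$. At $T=K$, its rate is $2^{m/6}$ times the lower bound in (1) and $2^{-m/3}$ times the upper bound. In particular, the average regret becomes small long before every action can be tried once.

## 4 LONG HORIZONS

Theorem 3.1 relies on keys that rarely repeat. We next show that no construction can keep the rate $\sqrt{KT}$ indefinitely when $K/V$ is much larger than $m\ln K$.

**Theorem 4.1 (Long-Horizon Upper Bound).** *For all $n\ge m$ and all $k$,*
$$R_T^*(k)\le O\Big(\sqrt{m\bar V_mT\ln K}\Big)+\ell^{O(n)}\ln^2(2T).$$

**Proof Sketch:** For a fixed outcome $x$, the logarithm of $\mathbb P(X(a)=x)$ is linear in the indicator vector of $p_a$, over the actions of size $m$ that can produce $x$. This holds for every graph. A pilot experiment lets us linearize these probabilities. We then show that any set of actions has an experimental design, supported on that set, with variance $O(m\bar V_m)$. Phased elimination completes the argument.

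**Remark 4.2.** Take $\ell=2$, $n=m^2$ and $k>m$. The ratio $R_T^*(k)/\sqrt{VT}$ is at most one at $T=V$. It equals $2^{m/2+o(m)}$ for $8^mV\le T\le2^{o(n)}$. It is $O(m\sqrt{\ln m})$ for $T\ge2^{Cn}$, with $C$ a large constant. So each bound in (1) has the right exponential order at some horizons and the wrong one at others.

## 5 AT MOST AS MANY PARENTS AS INTERVENTIONS

When $k\le m$, there is a pattern $b^*\in\mathcal A_k$ such that every outcome containing it has mean reward $\mu^*$. The agent can see which patterns occur. For a distribution $J$ on $\mathcal A_k$, let
$$F_J(x)=\sum_{b:\ x\supseteq b}J(b)$$
be the mass of the patterns contained in $x$.

**Lemma 5.1 (Forcing).** *For every $J$, there is an action $a\in\mathcal A_k$ such that $F_J(x)\ge1/\bar V_k$ for all $x\supseteq a$.*

Our policy keeps weights on the patterns and always plays such an action.

**Theorem 5.2 ($k\le m$ Upper Bound).** *For all $n\ge m\ge k$,*
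$$R_T^*(k)=O\Big(\sqrt{\bar V_kT\ln(K_kT)}\Big).$$

For $k=m$ and $n\ge3m$, this matches the lower bound in (1) up to a logarithmic factor, for every alphabet size. With $\ell=2$, $n=m^2$ and $T=8^mV$, we obtain
$$R_T^*(m+1)/R_T^*(m)=2^{m/2+o(m)}.$$

One might expect the lower bound of [SEK25, Theorem 4.1] to be tight for all $k\le m$. For $\ell=2$, $m=n/2$ and $n\to\infty$, that bound is $\Omega(\sqrt{2^kT})$. A small example rules this out.

**Proposition 5.3.** *Let $\ell=2$ and $m=n/2\ge k$, where $5\mid k$ and $k\mid n$. Then*
$$R_T^*(k)=\Omega\big(\min\{T,\sqrt{2.05^k\,T}\}\big).$$

## 6 DISCUSSION AND FUTURE WORK

We determined how far the bounds of [SEK25] can be improved for $k\ge m$. At $k=m$, their lower bound is the right rate. For $k>m$, the environment can conceal which assignments are redundant, but doing so weakens the reward signal. This trade-off produces the $T^{2/3}$ phase, and the concealment fails at sufficiently long horizons.

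Three questions remain open. We do not locate the transition between horizons $e^{o(n)}$ and $\ell^{O(n)}$. We do not determine the subexponential factor in Corollary 3.3(2). Finally, for small alphabets and $k$ substantially below $m$, the exact exponential dependence on $k$ is unknown.

## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[DLOS26] H. Drazkowski, W.-C. Lee, F. Orabona and Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.

[ECMR24] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR, 2024.

[FSSW97] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

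[KLS25] A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

[KT06] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. UAI, 2006.

[LAR24] Z. Liu, I. Attias and D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950.

[LLR16] F. Lattimore, T. Lattimore and M. Reid. Causal bandits: Learning good interventions via causal inference. NeurIPS, 2016.

[LS20] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[MS09] H. B. McMahan and M. Streeter. Tighter bounds for multi-armed bandits with expert advice. COLT, 2009.

[RVR16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[SDM+21] A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

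[SEK25] M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811; AISTATS, 2026.

[SSYZ14] R. Samei, P. Semukhin, B. Yang and S. Zilles. Algebraic methods proving Sauer's bound for teaching complexity. Theoretical Computer Science, 2014.

# Supplementary Materials

## A OMITTED PROOFS

### A.1 Additional Notation and Helper Lemmas

We use the following standard facts.

- A variable that is conditionally 1-sub-Gaussian, with conditional mean in $[0,1]$, has variance proxy $5/4$.
- On $N$ arms with such rewards, MOSS has regret $O(\sqrt{NT})$ [LS20, Theorem 9.1, after rescaling].
- From $O(1+v/\varepsilon^2)\ln(2/\delta)$ independent samples of variance at most $v$, the median-of-means estimator has error at most $\varepsilon$ with probability at least $1-\delta$.
- A nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality).

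For $0\le\Delta\le1/4$, we also have
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+\Delta)\big)=-\tfrac12\ln(1-4\Delta^2)\le4\Delta^2.\tag{3}$$

**Lemma A.1.** *Let $N\in[0,T]$ be a random variable and $M\ge2$. Suppose that $\mathbb E_0N\le T/M$, that $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le4\Delta^2\mathbb E_0N$, and that $\Delta\le\frac18\sqrt{M/T}$. Then $\mathbb E_1N\le0.677\,T$.*

*Proof.* Pinsker's inequality gives $\mathbb E_1N\le T/M+T\sqrt{2\Delta^2T/M}\le(1/2+\sqrt2/8)T$. ∎

**Lemma A.2.** *In every model,*
$$\sum_{i=1}^n\sum_x\ \max_{a\in\mathcal A_m:\ i\in p_a}\mathbb P(X(a)=x)\le2m\bar V_m.$$

*Proof.* For fixed $i$, the inner sum is at most the expected number of distinct vectors $X(a)$ with $i\in p_a$, under common noise. By Lemma 2.1(1), deleting the redundant assignments outside $i$ leaves $X(a)$ unchanged. By Lemma 2.1(2), the number of actions containing index $i$ with no redundant assignment outside $i$ is
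$$\ell\sum_{j<m}(\ell-1)^j\binom{n-1}j.$$
Summing over $i$ gives $\frac\ell{\ell-1}\sum_{j\le m}jV_j\le2m\bar V_m$. ∎

### A.2 Proof of Lemma 2.1

For fixed noise, the equations under each action have a unique solution. If $q\subseteq\mathrm{Red}(a)$, then $X(a)$ solves the equations under $a\setminus q$, so the outcomes coincide. Conversely, if $X(a\setminus q)\supseteq a$, then $X(a\setminus q)$ solves the equations under $a$ and hence equals $X(a)$. It also obeys the original equations at the indices of $q$, so $q\subseteq\mathrm{Red}(a)$.

For the second part, choose the values on $p$ in topological order. At each index, earlier choices determine the natural value. There is one redundant choice and $\ell-1$ others. ∎

### A.3 Proofs of Section 3

#### Proof of Theorem 3.1

Let $V'$ and $K'$ be $V$ and $K$ with $n'$ in place of $n$. Put $\gamma=1-1/\ell$ and $d=m+\lceil2\log_\ell(8T)\rceil$, so that $\ell^{d-m}\ge64T^2$. Fix $j\in\{0,\dots,m\}$.

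**Construction.** Split the variables into a key $Z=(Z_1,\dots,Z_d)$, a body $B_1,\dots,B_{n'}$, and reward parents $W_0,\dots,W_m$.

A *candidate* is an action of size $m$ on the body whose first $m-j$ values, in index order, are nonzero. There are $M=V'\gamma^{-j}\ge2$ candidates. Set
$$\Delta=\tfrac18\min\{\gamma^j,\sqrt{M/T}\},\qquad \eta=\Delta\gamma^{-j}\le\tfrac18.$$
An instance is specified by a candidate $c$ and a table $h:\{0,\dots,\ell-1\}^d\to\{0,\dots,\ell-1\}^{n'}$, as follows.

- The key coordinates are independent and uniform.
- The natural value of $B_i$ is $0$ if fewer than $m-j$ of $B_1,\dots,B_{i-1}$ are nonzero. Otherwise it is $h(Z)_i$.
- The variables $W_1,\dots,W_m$ are independent fair bits.
- Let $\Phi$ be the set of pairs $(i,B_i)$ for which $B_i$ differs from its natural value. For fixed $h$, this is a function of $(Z,B)$. The mechanism of $W_0$ uses its own noise to draw
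$$D\sim\mathrm{Ber}\big(\tfrac12+\eta\mathbf 1\{\Phi=c\}\big)$$
and outputs $D+W_1+\dots+W_m\bmod2$.
- The reward is $Y=W_0+\dots+W_m\bmod2$.

All these instances are causally sufficient and share one graph and one reward function.

**Mean rewards.** If $W_0$ is not intervened on, then $Y=D$. If it is, then one of $W_1,\dots,W_m$ is free, and $Y$ is a fair bit. The set $\Phi$ is contained in the played action, and $|c|=m$. Hence $\Phi=c$ is impossible under any action other than $c$, and all those actions have mean $1/2$.

Under $c$, the first $m-j$ assignments are never redundant. Thus $\mu_c=\frac12+\eta\,\pi_c(h)$, where $\pi_c(h)$ is the fraction of rows of $h$ that differ from $c$ at each of its last $j$ indices.

Draw $h$ uniformly at random. Then $\pi_c(h)$ is an average of $\ell^d$ independent $\mathrm{Ber}(\gamma^j)$ variables. Since $\gamma^j\ge\ell^{-m}$, Chebyshev's inequality gives
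$$\mathbb P\big(\pi_c(h)<\gamma^j/2\big)\le\frac4{\gamma^j\ell^d}\le\frac1{16}.\tag{4}$$

**An idealized experiment.** Suppose that the row $h(Z)$ is instead drawn afresh in each round. Let $\mathbb P_c$ be the law of the interaction, and let $\mathbb P_0$ be its law when $\eta=0$. Under any action other than $c$, these two experiments give the same distribution of observations.

Under $c$, the observed variables $(Z,B,W_1,\dots,W_m)$ do not depend on the row entries at $p_c$. The event $\Phi=c$ depends only on those entries and has probability $\gamma^j$. Conditionally on these observed variables, $D$ is therefore $\mathrm{Ber}(\frac12+\Delta)$ under $\mathbb P_c$ and a fair bit under $\mathbb P_0$.

Let $N_c$ be the number of plays of $c$. By (3) and the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_c)\le4\Delta^2\,\mathbb E_0N_c.$$
Choose $c$ with $\mathbb E_0N_c\le T/M$. Lemma A.1 gives $\mathbb E_cN_c\le0.677\,T$.

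**Returning to a fixed table.** Reveal each row of the random table when its key first appears. This couples the real and idealized experiments until a key repeats. Every action leaves at least $d-m$ key coordinates free, so a repeat has probability at most $\binom T2\ell^{m-d}\le1/128$.

Combining this with (4), in the real experiment we have
$$\mathbb E\big[(T-N_c)\mathbf 1\{\pi_c(h)\ge\gamma^j/2\}\big]\ge\Big(1-0.677-\frac1{128}-\frac1{16}\Big)T\ge\frac T4.$$
On the indicated event, every action other than $c$ has gap at least $\Delta/2$. Some fixed table therefore gives regret at least
$$\frac{\Delta T}8=\frac T{64}\min\Big\{\gamma^j,\sqrt{u^3/\gamma^j}\Big\},\qquad u=(V'/T)^{1/3}.$$

**Choosing $j$.** If $u\ge1$, take $j=0$, and the minimum is one. If $u\le\gamma^m$, take $j=m$, and the minimum is $\sqrt{K'/T}$. Otherwise, take $j$ with $\gamma^j\le u<\gamma^{j-1}$, and the minimum is $\gamma^j\ge u/2$. In each case, the regret is at least $\Psi_{n'}(T)/128$. ∎

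#### Proof of Theorem 3.2

**Lemma A.3.** *Inequality (2) holds, with equality on the right when $e=0$ and $a=b$. Moreover, $\sum_{b\in\mathcal A_j}w(b)\le H_rV_j$.*

*Proof.* The inclusion–exclusion formula for the occurrence of at least $r$ events gives
$$\mathbf 1\{|\mathrm{Red}(b)|\ge r\}=\sum_{q\subseteq b,\ |q|\ge r}\alpha_{|q|}\mathbf 1\{q\subseteq\mathrm{Red}(b)\}.$$
Multiply by $Y(b)^e\mathbf 1\{X(b)\supseteq a\}$ and take expectations. By Lemma 2.1(1), the term indexed by $q$ becomes $\alpha_{|q|}\phi_e(b\setminus q,a)$. The difference in (2) thus equals
$$\mathbb E\big[f(X(b))^e\,\mathbf 1\{X(b)\supseteq a,\ |\mathrm{Red}(b)|<r\}\big],$$
because $X(b)$ and $\mathrm{Red}(b)$ do not depend on $U_Y$. This proves the claims about (2). Finally, Lemma 2.1(2) gives
$$\sum_{b\in\mathcal A_j}w(b)=\binom nj\sum_{i<r}\binom ji(\ell-1)^{j-i}\le H_rV_j.\qquad∎$$

We may assume that $\varepsilon\le1$, since otherwise the claimed bound exceeds $T$. The condition on $\sigma$ implies $n\ge3m$.

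**Concentration.** For the analysis, draw in advance the samples that each $b$ would receive in Step 1. There are at most $2|\mathcal A|^2\le8K^2$ triples $(e,b,a)$. Each empirical mean has error above $\varepsilon_{|b|}$ with probability at most $2e^{-L}$. With probability at least $1-1/T$, none does. The complementary event contributes at most one to the regret, so we work on this event.

**Accuracy.** We show by induction on $j$ that all estimates at level $j$ have error at most $\varepsilon_j$. If this holds at the earlier levels, the error in computing the sum in (2) is at most
$$\varepsilon_j\sum_{t\ge r}\binom mt\binom{t-1}{r-1}\Big(\frac r{18m}\Big)^t\le\frac{\varepsilon_j}2\sum_{t\ge1}3^{-t}=\frac{\varepsilon_j}4.$$
Here we used $\binom mt\le(3m/r)^t$ for $t\ge r$, and $\binom{t-1}{r-1}\le2^{t-1}$. In particular, $1-\tilde\phi_0(b,b)$ is within $\varepsilon_j/4$ of $w(b)$.

If $b$ is light, then $w(b)\le3\varepsilon_j/4$, and (2) bounds the total error by $\varepsilon_j$. If $b$ is heavy, its empirical estimates are accurate. This completes the induction.

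The same calculation applies in Step 2, since level $m$ uses only levels at most $m-r$. Every light $a\in\mathcal A_m$ therefore satisfies $|\tilde\phi_1(a,a)-\mu_a|\le\varepsilon$.

**Cost.** A heavy action at level $j$ has $w(b)\ge\varepsilon_j/4$. By Lemma A.3, there are at most $4H_rV_j/\varepsilon_j$ such actions. Since $V_{j-1}/V_j\le m/(n-m)$, Step 1 lasts at most
$$16LH_r\sum_{j\le m-r}\frac{V_j}{\varepsilon_j^3}\le\frac{16LH_rV}{\varepsilon^3}\sum_{t\ge r}\sigma^t\le32L\sigma^rT$$
rounds.

Step 2 keeps at most $5H_rV/\varepsilon$ actions. An optimal action in $\mathcal A_m$ is either kept or light, so some kept action has gap at most $2\varepsilon$. Step 3 thus costs $2\varepsilon T+O(\sqrt{H_rVT/\varepsilon})=O(\varepsilon T)$. ∎

#### Proof of Corollary 3.3

**Lower bounds.** We have
$$\frac{\Psi_{n'}(T)}{\Psi_n(T)}\ge\frac{\binom{n'}m}{\binom nm}\ge\Big(1-\frac{n-n'}{n-m}\Big)^m.$$
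In part 1, $n-n'\le2m+8+n/(4m)\le(n-m)/(2m)$ for large $C$, so the ratio is at least $1/2$. In part 2, $n-n'=o(n)$, so it is $e^{-o(m)}$. Now apply Theorem 3.1.

**Upper bounds.** The bound $T$ is trivial, and MOSS on $\mathcal A_m$ gives $O(\sqrt{KT})$. It remains to treat $V\le T\le K^3/V^2$. In this range, $\ln(KT)\le4\ln K$ and $(V/T)^{1/3}\ge V/K\ge2^{-m}$. Theorem 3.2 therefore gives $O((H_rVT^2)^{1/3})$ whenever
$$\sigma\le\tfrac12\quad\text{and}\quad4\sigma^r\ln K\le2^{-m}.\tag{5}$$

In part 1, take $r=1$. Then $H_r=1$, and (5) holds for large $C$ because $\ln K\le m\ln(\ell n)$.

In part 2, put $x=n/m$ and $r=\lceil m/\sqrt{\ln x}\rceil$. Eventually $\sigma\le x^{-1/2}$, so $\sigma^r\le\exp(-m\sqrt{\ln x}/2)$. Since $\ln K\le m\ln(3\ell x)$, condition (5) holds. Finally, $r=o(m)$ gives $H_r=e^{o(m)}$. ∎

### A.4 Proof of Section 4

**Lemma A.4.** *Let $S\subseteq\mathcal A_m$ be nonempty, let $\varepsilon,\delta\in(0,1/2]$, and put $v=8m\bar V_m$. Playing only actions in $S$, one can estimate all their means within $\varepsilon$, with probability at least $1-\delta$, in*
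$$O\big(v\varepsilon^{-2}\ln(K/\delta)\big)+\ell^{O(n)}\varepsilon^{-1}\ln(1/\delta)$$
*rounds.*

*Proof.* Let $q_i(x)$ be the probability that the mechanism of $X_i$ outputs $x_i$, given the parent values in $x$. Define
$$z_a(x)=\mathbb E\big[(1+Y(a))\mathbf 1\{X(a)=x\}\big]=\mathbf 1\{x\supseteq a\}(1+f(x))\prod_{i\notin p_a}q_i(x).\tag{6}$$
Then $\sum_xz_a(x)=1+\mu_a$, and $z_a(x)$ lies between $\mathbb P(X(a)=x)$ and twice that probability.

**Pilot experiment.** Put $\tau=1/(K\ell^n)$ and $\zeta=\sqrt{\varepsilon/(2v)}\le1/2$. Play each action of $S$ often enough to estimate all $z_a(x)$ within $\tau\zeta/2$, with probability at least $1-\delta/2$. This takes
$$O\big(K(\tau\zeta)^{-2}\ln(K\ell^n/\delta)\big)\le\ell^{O(n)}\varepsilon^{-1}\ln(1/\delta)$$
rounds. Choose a causal model, on any graph, whose values $\hat z_a(x)$ are within $\tau\zeta/2$ of these estimates. On the success event, such a model exists and $|z_a(x)-\hat z_a(x)|\le\tau\zeta$ for $a\in S$. We condition on a successful pilot.

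**Linearization.** Let $S_x=\{a\in S:\hat z_a(x)\ge\tau\}$, and let $u_a\in\{0,1\}^n$ be the indicator vector of $p_a$. For $a\in S_x$, the ratio $z_a(x)/\hat z_a(x)$ lies in $[1-\zeta,1+\zeta]$.

By (6), its logarithm has the form $\beta_0(x)+\sum_{i\notin p_a}\beta_i(x)$. An index at which either model has a zero factor belongs to $p_a$ for every $a\in S_x$, so its coefficient can be set to zero. Since the entries of $u_a$ sum to $m$, constants are also linear functions of $u_a$. Using $|s-\ln(1+s)|\le s^2$ for $|s|\le1/2$, we obtain vectors $\theta_x$ such that
$$z_a(x)=\hat z_a(x)\big(\theta_x^\top u_a+\xi_{a,x}\big),\qquad|\xi_{a,x}|\le\zeta^2\qquad(a\in S_x).\tag{7}$$

**Design.** Let $\Lambda$ be the set of distributions on $S$ with all entries at least $1/(2|S|)$. For $\lambda\in\Lambda$, define
$$M_x=\sum_{b\in S_x}\lambda_b\hat z_b(x)u_bu_b^\top,\qquad v_a(\lambda)=\sum_{x:\ a\in S_x}\hat z_a(x)^2\,u_a^\top M_x^+u_a,$$
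where $M_x^+$ is the pseudoinverse. The range of $M_x$ does not depend on $\lambda\in\Lambda$, so $v_a$ is continuous and convex on $\Lambda$.

Fix $x$. The vectors $y_a=(\lambda_a\hat z_a(x)M_x^+)^{1/2}u_a$ satisfy $\sum_{a\in S_x}y_ay_a^\top\preceq I$. Hence, for any $S'\subseteq S_x$,
$$\sum_{a\in S'}\|y_a\|^2\le\dim\mathrm{span}\{u_a:a\in S'\}\le\Big|\bigcup_{a\in S'}p_a\Big|.$$
Apply this to $S'=\{a\in S_x:\hat z_a(x)>s\}$ and integrate over $s>0$. This gives
$$\sum_{a\in S_x}\hat z_a(x)\|y_a\|^2\le\sum_i\max_{a\in\mathcal A_m:\ i\in p_a}\hat z_a(x).$$
Summing over $x$ and applying Lemma A.2 to the fitted model yields $\sum_a\lambda_av_a(\lambda)\le4m\bar V_m$.

For any distribution $J$ on $S$, let $\lambda$ be the average of $J$ and the uniform distribution. Then $\sum_aJ_av_a(\lambda)\le v$. By the minimax theorem, some $\lambda\in\Lambda$ has $v_a(\lambda)\le v$ for all $a\in S$. Fix this design.

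**Estimator.** Draw $b\sim\lambda$, play it, and observe $(X,Y)$. For each $a\in S$, let $G_a=(1+Y)\kappa_a(b,X)$, where
$$\kappa_a(b,x)=\begin{cases}\mathbf 1\{b\in S_x\}\,\hat z_a(x)\,u_a^\top M_x^+u_b,&a\in S_x,\\ \mathbf 1\{b=a\}/\lambda_a,&a\notin S_x.\end{cases}$$
We have $\mathbb EG_a=\sum_{x,b}\lambda_bz_b(x)\kappa_a(b,x)$. An outcome with $a\notin S_x$ contributes exactly $z_a(x)$. For the other outcomes,
$$\sum_b\lambda_b\hat z_b(x)\kappa_a(b,x)u_b=\hat z_a(x)u_a,\qquad\sum_{x:\ a\in S_x}\sum_b\lambda_b\hat z_b(x)\kappa_a(b,x)^2=v_a(\lambda).$$
The first identity shows that the linear part of (7) is reproduced exactly. By the second identity, Cauchy–Schwarz and $\sum_x\hat z_b(x)\le2$,
$$|\mathbb EG_a-(1+\mu_a)|\le\zeta^2\big(2+\sqrt{2v}\big)\le\varepsilon/2.$$

Next, $\mathbb E[(1+Y)^2\mid X]\le5$. Also, $z_b(x)\le2\hat z_b(x)$ for $b\in S_x$, and $z_a(x)\le2\tau$ for $a\notin S_x$. Therefore
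$$\mathbb EG_a^2\le5(2v+4K\ell^n\tau)=O(v).$$
Apply median-of-means to each $G_a$, using the same samples, with accuracy $\varepsilon/2$ and failure probability $\delta/(2K)$. ∎

#### Proof of Theorem 4.1

Put $\varepsilon_*=\sqrt{v\ln K/T}$. We may assume $\varepsilon_*<1/2$. Let $\varepsilon_h=2^{-h}$, and let $H$ be the first index with $\varepsilon_H\le\varepsilon_*$.

Start with $S=\mathcal A_m$. In phase $h\le H$, apply Lemma A.4 with accuracy $\varepsilon_h$ and failure probability $\delta_h=4^{h-H-1}$. Discard the actions whose estimates are more than $2\varepsilon_h$ below the largest. After phase $H$, play any surviving action.

If all earlier phases succeed, an optimal action survives and every action entering phase $h$ has gap at most $8\varepsilon_h$. The rounds before the first failed phase therefore cost at most
$$4\varepsilon_HT+\sum_{h\le H}\Big[O\Big(\frac v{\varepsilon_h}\ln\frac K{\delta_h}\Big)+\ell^{O(n)}\ln\frac1{\delta_h}\Big]=O(\varepsilon_*T)+\ell^{O(n)}H^2.$$
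If phase $h$ is the first to fail, all actions from that phase onward still have gap at most $8\varepsilon_h$. Failures thus add at most $\sum_h8\varepsilon_h\delta_hT=O(\varepsilon_*T)$ in expectation. Finally, $H=O(\ln(2T))$. ∎

### A.5 Proofs of Section 5

#### Proof of Lemma 5.1

For each $a\in\mathcal A_k$, choose $x_a\supseteq a$ minimizing $F_J$. Define the square matrix
$$M_{ab}=\sqrt{J(a)J(b)}\,\mathbf 1\{x_a\supseteq b\}.$$
Substituting $\mathbf 1\{x_i=0\}=1-\sum_{v\ne0}\mathbf 1\{x_i=v\}$ expresses every function $\mathbf 1\{x\supseteq b\}$ through patterns of size at most $k$ with nonzero values. There are $\bar V_k$ such patterns, so $\mathrm{rank}\,M\le\bar V_k$. Since $\mathrm{tr}\,M=1$,
$$1\le\mathrm{rank}(M)\,\|M\|_F^2\le\bar V_k\sum_aJ(a)F_J(x_a).$$
Some $a$ therefore has $F_J(x_a)\ge1/\bar V_k$. ∎

#### Proof of Theorem 5.2

Put $D=\bar V_k$, $\delta=T^{-2}$, $L=\ln(K_k/\delta^2)$ and $g_0=\sqrt{DL/T}$. We may assume $g_0\le1$. Since $k\le m$, we have $\mu^*=\max_xf(x)$, and some $b^*\in\mathcal A_k$ satisfies $f(x)=\mu^*$ for all $x\supseteq b^*$. The regret equals $\mathbb E\sum_t(\mu^*-f_t)$, where $f_t$ is the value of $f$ at the outcome of round $t$.

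**A test.** Given $\theta\in[-1/4,1]$ and $\varepsilon\in(0,1/4]$, initialize $W(b)=1/K_k$ for all $b\in\mathcal A_k$. In each round:

1. Normalize $W$ to a distribution $J$, and play the action from Lemma 5.1.
2. Observe $(X,Y)$ and set $\lambda=\varepsilon/(DF_J(X))\le\varepsilon$.
3. Multiply $W(b)$ by $e^{\lambda(Y-\theta)}$ for every $b$ contained in $X$.
4. Stop and *reject* if the total weight $S$ is below $\delta/K_k$.

Suppose first that $\theta\le\mu^*-\varepsilon$. Whenever $X\supseteq b^*$,
$$\mathbb E[e^{-\lambda(Y-\theta)}\mid X,\text{past}]\le e^{-\lambda\varepsilon+\lambda^2/2}\le1.$$
Thus $1/(K_kW(b^*))$ is a supermartingale, and the test ever rejects with probability at most $\delta$.

For any $\theta$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E[S_t/S_{t-1}\mid X,\text{past}]\le1+F_J(X)\big(\lambda(f_t-\theta)+3\lambda^2\big)\le\exp\Big(\frac\varepsilon D(f_t-\theta+3\varepsilon)\Big).$$
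Hence $S_t\exp\big(\frac\varepsilon D\sum_{s\le t}(\theta-3\varepsilon-f_s)\big)$ is a supermartingale. With probability at least $1-\delta$, at every time before rejection,
$$\sum_{s\le t}(\theta-3\varepsilon-f_s)\le DL/\varepsilon.\tag{8}$$

Inequality (8) has two consequences. First, surviving $N=\lceil DL/\varepsilon^2\rceil$ rounds implies $\mu^*\ge\theta-4\varepsilon$. Second, a test lasting $t$ rounds costs at most
$$t(\mu^*-\theta+3\varepsilon)_++DL/\varepsilon+1.\tag{9}$$

**The policy.** Maintain an interval $[u,u+g]$, initially $[0,1]$. While $g>g_0$, run the test with $\theta=u+g/2$ and $\varepsilon=g/16$ for at most $N$ rounds. If it rejects, keep the lower three quarters of the interval. Otherwise, keep the upper three quarters. Once $g\le g_0$, run the test with $\varepsilon=g_0/4$ and $\theta=u-\varepsilon$ until the horizon, playing arbitrarily if it rejects.

There are at most $T$ tests, so all their guarantees hold with probability at least $1-2/T$. On this event, the interval always contains $\mu^*$. By (9), a test in the loop costs $O(DL/g)$, and these costs sum to $O(DL/g_0)$. The final test never rejects and costs $O(Tg_0+DL/g_0)$. The total regret is $O(\sqrt{DLT})$. ∎

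#### Proof of Proposition 5.3

Partition the variables into independent blocks $(Z_1,Z_2,B_1,B_2,B_3)$, where $Z_1,Z_2$ are fair bits and each $B_i$ has natural value $Z_1\oplus Z_2$. For a configuration of a block, let $s$ be the number of $B_i$ that differ from $Z_1\oplus Z_2$, and put $\omega=\min\{2s,s+2\}$. The sum of $\omega$ over all 32 configurations is $4(3\cdot2+3\cdot4+5)=92$.

If $j$ variables of a block are intervened on, then $\mathbb E\omega\le j$. Indeed, if both $Z_1$ and $Z_2$ are fixed, then $s\le j-2$. Otherwise their parity is uniform, and $\mathbb Es\le j/2$.

Split the blocks into $k/5$ groups of $n/k$ blocks. Draw a pattern $b\in\mathcal A_k$ by choosing, independently in each group, a uniform block and a configuration with probability $\omega/92$. If an action $a$ makes $m_g$ assignments in group $g$, then by the AM–GM inequality,
$$\mathbb P(X(a)\supseteq b)\le\prod_g\frac{m_gk}{92n}\le\Big(\frac{5m}{92n}\Big)^{k/5}=\frac1M,\qquad M=36.8^{k/5}>2.05^k.$$

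Let $N_b$ count the rounds whose outcome contains $b$. When rewards are independent fair bits, some $b$ has $\mathbb E_0N_b\le T/M$. For this $b$, take
$$Y\sim\mathrm{Ber}\big(\tfrac12+\Delta\mathbf 1\{X\supseteq b\}\big),\qquad\Delta=\tfrac18\min\{1,\sqrt{M/T}\}.$$
This reward has $k$ parents, and playing $b$ is optimal. By (3), the chain rule and Lemma A.1, the regret is $\Delta(T-\mathbb EN_b)\ge0.3\,\Delta T$. ∎
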